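# Truthful Lotteries That Do No Harm: The Gain over Random Serial Dictatorship in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Israeli internship lottery was redesigned under the "Do No Harm" principle: no intern may have lower expected utility than under Random Serial Dictatorship (RSD). The redesigned lottery is not truthful. We ask how much a mechanism can gain if it is truthful in dominant strategies, does no harm and meets all capacities, exactly and at every profile. The number $m$ of hospitals is fixed, and there are as many seats as interns.

Suppose that interns are drawn independently, that their utilities for different hospitals differ by a fixed gap, and that every ranking which follows the order in which the hospitals fill has positive probability. If reports must respect the gap, the optimal gain per intern in a large market is the value of the Israeli linear program with envy-freeness constraints added. This value is positive whenever that of the original program is. If all strict utilities may be reported, the same holds provided that exactly two hospitals tie for filling last and no others tie. In some of these markets every intern's expected utility is multiplied by almost $m-2$.

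With unrestricted reports some extra condition is necessary. If all interns dislike one hospital with $q$ seats strongly enough, their total gain is at most $e^{-q}$.

## 1 Introduction

Bronfman [5] describes how the lottery that assigns Israeli medical graduates to hospitals was replaced in 2014. The students demanded that nobody lose relative to RSD. The new mechanism therefore computes each intern's expected utility under RSD, and maximizes total utility by a linear program in which these numbers are lower bounds.

This mechanism can be manipulated. Relying on Liu and Pycia [17], Bronfman argues that any real improvement in welfare must probably give up truthfulness. His first open question asks for a principled way to balance the two. We show that the sacrifice can be avoided in a wide class of large markets, and we find the optimal gain there. We also give markets in which it cannot be avoided.

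### 1.1 An example

Hospitals $A$, $B$ and $C$ have a third of the $n$ seats each. Half of the interns are like Alice and half are like Bob.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| Alice's utility | 1 | 0.99 | 0 |
| Bob's utility | 1 | 0.97 | 0 |

RSD gives everyone the uniform lottery. Add $\frac13(-0.98,\,1,\,-0.02)$ to Alice's lottery, and subtract it from Bob's. Each gains $1/300$, and neither envies the other. One would expect a truthful mechanism to carry out this trade when $n$ is large. In fact, if all strict utilities may be reported, a truthful mechanism that never does harm gains at most $e^{-n/3}$ here, summed over all interns.

Now split $C$ into two equal campuses. By a fair coin, each intern values one campus at $0$ and the other at $0.01$. Then there are truthful mechanisms that never do harm and whose gain *per intern* tends to $1/300$.

### 1.2 Our Results

Our positive results assume that the interns' utilities have gaps of at least some $\gamma>0$. They also assume that the rankings which follow the order in which the hospitals fill have positive probability, which is true if all rankings do.

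1. If reports also have gaps of at least $\gamma$, the optimal limiting gain is that of the best envy-free allocation that does no harm. It is positive exactly when the linear program of [5] has positive gain in the continuum market (Theorems 3 and 4). This covers the quadratic utilities used in [5]. For a finite set of types the mechanism needs no prior (Corollary 11).
2. The same optimum is attained when all strict utilities may be reported, if exactly two hospitals tie for filling last and there are no other ties (Theorem 4). Every intern's utility can then rise by a factor close to $m-2$ (Corollary 10).
3. When all strict utilities may be reported, a single hospital that everyone strongly dislikes makes the total gain exponentially small in its capacity (Theorem 2). This holds at every market size.

The positive results are asymptotic existence theorems. We do not claim that the mechanism is practical for 500 interns or that it is ex-post efficient, and we do not treat couples.

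### 1.3 Related Work

No symmetric truthful mechanism is ex-ante efficient [19]. In large markets RSD approaches Probabilistic Serial [4, 7], and so do the other ordinal mechanisms that satisfy the assumptions of [17]. Cardinal information can still help [15], in particular when rankings are similar [1].

The closest works ask whether a truthful mechanism can dominate RSD at every profile. Erdil [11] shows that it can when agents may stay unassigned. Basteck and Ehlers [2] rule it out under bounded invariance when everyone is assigned. Ben Zaquen and Holzman [3] and Csáji and Pejó [9] construct dominating mechanisms when the numbers of agents and objects differ. These improvements are in stochastic dominance. The gain per agent from such improvements vanishes in the large markets studied here, because the limit of RSD is ordinally efficient. To our knowledge, no earlier mechanism on the full domain dominates RSD truthfully with a gain that does not vanish. Trading on the identity of the last object appears in [9]. We use such trades only to balance a much larger exchange.

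Hashimoto [13] approximates incentive compatible continuum allocations by exactly truthful and feasible mechanisms. Echenique, Erlanson and Vakarova [10] obtain exact efficiency with approximate incentives. Neither guarantees each agent her RSD utility, and Theorem 2 shows that this guarantee cannot always be added.

We borrow several ideas. Envy-freeness as the limit of truthfulness goes back to Hammond [12]. Córdoba and Hammond [8] set each agent's terms by the reports of others and leave the imbalance to a designated agent. Kojima and Manea [16] and Mennle and Seuken [18] use utility gaps to obtain exact incentives. The proof of Theorem 2 is a quantitative, cardinal relative of the truncation argument in [11].

## 2 Model and Notation

There are $n$ interns and a set $H$ of $m\ge3$ hospitals, with positive integer capacities $q_h$ summing to $n$. A *type* is a vector $u\in[0,1]^H$ with distinct entries. Let $U$ be the set of types, and $U_\gamma$ the set of those whose entries differ pairwise by at least $\gamma$. Let $e_h$ denote a unit vector, and $V=\{d\in\mathbb R^H:\sum_h d_h=0\}$. Distances between distributions of types or rankings are in total variation. Other distances are in the maximum norm unless indicated.

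A *mechanism* on $D\subseteq U$ is a measurable map from profiles in $D^n$ to lotteries $x_1,\dots,x_n$ over $H$ with $\sum_i x_i=q$. The Birkhoff–von Neumann theorem implements these by a lottery over assignments [6]. The mechanism is *truthful* if reporting $u_i$ maximizes $u_i\cdot x_i$ over $D$, whatever the others report.

A *ticket* $w$ is a distribution over nonempty subsets of $H$. We write $w[u]$ for the lottery of a type $u$ who draws a set from $w$ and takes her favorite in it. Thus $u\cdot w[u]\ge u\cdot w[u']$ for all $u'$. The ticket concentrated on $T$ is $\langle T\rangle$.

RSD gives intern $i$ a ticket $p_i$, the distribution of the set of hospitals that are open at her turn. It does not depend on her report. Her *gain* is $g_i=u_i\cdot(x_i-p_i[u_i])$. A mechanism *does no harm* if $g_i\ge0$ for every intern at every profile.

**Large markets.** A *market* $(\mu,\kappa)$ consists of a distribution $\mu$ on $U$ and positive capacity shares $\kappa_h$ summing to 1. Let $\nu$ be the induced distribution of rankings. In the *eating process* [4], during the time interval $[0,1]$ every type consumes her favorite open hospital at unit speed. Hospital $h$ closes at the time $t_h$ at which $\kappa_h$ has been consumed. Let $p$ be the distribution of $\{h:t_h>t\}$ for uniform $t\in[0,1)$, and let $\pi(u)=p[u]$. Then $\int\pi\,d\mu=\kappa$.

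The following version of the theorem of Che and Kojima [7] is proved in Appendix A.

**Lemma 1.** *Let $\theta>0$. If $n$ is large enough, and the ranking frequencies and $q/n$ are close enough to $\nu$ and $\kappa$, then $p_i\ge(1-\theta)p$ for every $i$.*

An *allocation* is a measurable map $y$ from types to lotteries. Consider maximizing $\int u\cdot(y(u)-\pi(u))\,d\mu$ subject to:

1. capacities: $\int y\,d\mu=\kappa$;
2. no harm: $u\cdot y(u)\ge u\cdot\pi(u)$ for all $u$;
3. no envy: $u\cdot y(u)\ge u\cdot y(u')$ for all $u,u'$.

Let $G^{\rm LP}$ be the supremum under the first two constraints. This is the continuum form of the program in [5]. An allocation satisfying all three is *fair*, and $G^{\rm EF}$ is the supremum over fair allocations.

It suffices to check the last two constraints on a set of types of full measure. Take the closure of the lotteries given to these types, add the finitely many lotteries $\pi(u')$, and let every other type choose a best element, breaking ties lexicographically. The result is fair on all of $U$.

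We use the following assumptions.

- **(A1)** $\mu(U_\gamma)=1$ for some $\gamma>0$.
- **(A2)** Every ranking that lists the hospitals in nondecreasing order of closing time has positive probability.
- **(A3)** Exactly two hospitals close at time 1, and the other closing times are distinct.

The utilities in [5], normalized to $(m-k+1)^2/m^2$ for the $k$-th choice, satisfy (A1) with $\gamma=3/m^2$.

## 3 Impossibility result

Fix a hospital $c$ and let $\delta=q_c/(10n)$. A type $u$ *dreads* $c$ if she ranks it last and
$$\max_h u_h-\min_{h\ne c}u_h\le\delta\,\big(\max_h u_h-u_c\big).$$

**Theorem 2.** *Suppose a mechanism on $U$ is truthful and does no harm. At every profile in which all interns dread $c$, we have $\sum_i g_i\le e^{-q_c}$.*

*Proof.* We raise each intern's utility for $c$ until RSD leaves her almost nothing to gain. Her gain can fall along the way only if she gets less of $c$ than under RSD, and this cannot hold for everyone.

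Fix the profile and a small $\varepsilon>0$. For intern $i$, let $v_1<\dots<v_{m-1}$ be her utilities for the hospitals other than $c$. Put
$$z_0=u_{i,c},\qquad z_j=v_j+\varepsilon\quad(1\le j\le m-2),\qquad z_{m-1}=v_{m-1}-\varepsilon .$$
Her *version $j$* is her type with the utility for $c$ replaced by $z_j$. Let $\Lambda_i=z_{m-1}-z_0\le1$.

Fix any reports of the others. Let $g_i(j)$ be the gain of version $j$, and let $a_i(j)$ be its probability of $c$ minus its probability of $c$ under RSD.

Version $j+1$ could report version $j$. So its utility exceeds that of version $j$ by at least $z_{j+1}-z_j$ times the latter's probability of $c$. The RSD utility is a 1-Lipschitz function of the utility for $c$. It is linear on $[z_j,v_{j+1}]$, with slope equal to version $j$'s RSD probability of $c$. Hence
$$g_i(j+1)\ge g_i(j)+(z_{j+1}-z_j)\,a_i(j)-\varepsilon. \tag{1}$$

Let each intern $i$ independently report version $j\in\{0,\dots,m-2\}$ with probability $(z_{j+1}-z_j)/\Lambda_i$. Sum (1) over $j$, divide by $\Lambda_i$, take the expectation over the others, and sum over $i$. Both mechanisms fill $c$, so $\sum_i a_i=0$ at every profile. We obtain
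$$\sum_i\frac{\mathbb E\,g_i(0)}{\Lambda_i}\le\sum_i\frac{\mathbb E\,g_i(m-1)}{\Lambda_i}+O(\varepsilon). \tag{2}$$

Each intern reports a version other than 0 with probability at most $\delta$. Gains are never negative, so the left side of (2) is at least $(1-\delta)^n\sum_i g_i$, where $g_i$ is the gain at the original profile.

Under RSD, version $m-1$ is within $\varepsilon$ of her best utility if $c$ is open at her turn, and within $v_{m-1}-v_1$ of it otherwise. If $c$ is closed at her turn, then $q_c$ others took it while another hospital was open. None of them reported version 0. Therefore
$$\mathbb E\,g_i(m-1)\le\varepsilon+(v_{m-1}-v_1)\binom n{q_c}\delta^{q_c}.$$
Letting $\varepsilon\to0$ in (2) gives
$$\sum_i g_i\le n\delta\,(1-\delta)^{-n}\binom n{q_c}\delta^{q_c}\le\frac{q_c}{10}\,e^{q_c/9}\Big(\frac e{10}\Big)^{q_c}\le e^{-q_c}.\qquad\blacksquare$$

## 4 The optimal gain

### 4.1 Upper bound

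**Theorem 3.** *Let $\mu(D)=1$, let types be drawn independently from $\mu$, and let $q/n\to\kappa$. For any sequence of truthful mechanisms on $D$ that do no harm, $\limsup_n\mathbb E\big[\frac1n\sum_i g_i\big]\le G^{\rm EF}$.*

*Proof.* Let $y_n(u)$ be the expected lottery of a uniformly random intern who reports $u$. Truthfulness makes $y_n$ envy-free on $D$, and $\int y_n\,d\mu=q/n$. By Lemma 1, the expected RSD utility of type $u$ tends to $u\cdot\pi(u)$, uniformly in $u$. So $u\cdot y_n(u)\ge u\cdot\pi(u)-o(1)$.

Pass to a subsequence that attains the upper limit and converges weakly in $L^2(\mu)$. By Mazur's lemma, suitable convex combinations of its tails converge almost everywhere. The limit satisfies the three constraints on a set of full measure, and its gain is the upper limit. ∎

### 4.2 A mechanism that attains the bound

**Theorem 4.** *Let $(\mu,\kappa)$ satisfy (A1) and (A2). Let either $D=U_\gamma$, or $D=U$ with (A3) also holding.*

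1. *$G^{\rm EF}>0$ if and only if $G^{\rm LP}>0$.*
2. *Suppose $G^{\rm LP}>0$. For every fair allocation $y$ and $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all large $n$ and all capacities with $q/n$ within $\eta$ of $\kappa$. There is an anonymous truthful mechanism on $D$ that does no harm. If types are drawn independently from any distribution on $D$ within $\eta$ of $\mu$, then with probability at least $1-\varepsilon$ this mechanism gives*
$$\|x_i-y(u_i)\|_1\le\varepsilon\quad\text{for every } i.$$
3. *In the setting of Theorem 3, some sequence of truthful mechanisms on $D$ that do no harm has expected average gain tending to $G^{\rm EF}$.*

Only the reference market needs to satisfy the assumptions. Part 2 covers a neighborhood of it, whose size depends on $\varepsilon$.

The mechanism has two stages. In the first, almost all interns exchange most of their RSD ticket for the allocation $y$, and the capacities are met up to an exponentially small error. In the second, a bounded number of reserve interns voluntarily absorb this error.

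### 4.3 Offers

An *offer* is a ticket $w$ together with an allocation $z$ that is envy-free on $U$ and satisfies $u\cdot z(u)\ge u\cdot w[u]$ for all $u$. We refer to it by its *net trade* $f(u)=z(u)-w[u]\in V$. We use three kinds of offers:

- A fair allocation, with the ticket $p$.
- The *swap of $w$ for $w'$*, which gives $w'[u]$ if $u$ strictly prefers it to $w[u]$, and $w[u]$ otherwise. Here $w'$ may be a lottery, viewed as a ticket on singletons.
- A convex combination of offers with the same ticket.

**Lemma 5.** *Give intern $i$ offers $f$, with tickets $w_f$, at weights $\rho_f\ge0$ that do not depend on her report. Suppose the weights are affordable, meaning $\sum_f\rho_fw_f\le p_i$. Then $x_i=p_i[u_i]+\sum_f\rho_ff(u_i)$ is a lottery, her gain is nonnegative, and reporting the truth is optimal for her.*

*Proof.* Each $u_i\cdot f(u_i)$ is nonnegative. Also
$$x_i=\Big(p_i-\sum_f\rho_fw_f\Big)[u_i]+\sum_f\rho_fz_f(u_i).$$
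This is a convex combination of envy-free allocations, with coefficients that she cannot affect. ∎

So we need affordable weights, each independent of its owner's report, for which the net trades sum to zero. A set of vectors *positively spans* a space if every vector in the space is a nonnegative combination of them.

**Lemma 6.** *Assume (A1), (A2) and $G^{\rm LP}>0$. There are nonzero vectors $a_1,\dots,a_J$ that positively span $V$, and swaps $f_1,\dots,f_J$ of the ticket $p$, such that $f_j(u)\in\{0,a_j\}$ for all $u\in U_\gamma$ and $\mu(f_j=a_j)>0$.*

*Proof.* First, there are at least three different closing times. With only one, everyone gets her favorite and $G^{\rm LP}=0$. With two, $\pi(u)$ is supported on $u$'s favorite and her best late-closing hospital. No harm then prevents her probability of the early hospitals from falling, and a strict gain requires it to rise. So again $G^{\rm LP}=0$.

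Let $K(u)=\{d\in V: d_h\ge0\text{ whenever }\pi_h(u)=0\}$. Call $d$ *wanted* if $d\in K(u)$ and $u\cdot d>0$ for some $u$ in the support of $\mu$. Suppose the wanted vectors do not positively span $V$. Then some nonconstant $P\in\mathbb R^H$ has $P\cdot d\ge0$ for all wanted $d$.

If $u$ is in the support and $\pi(u)$ is not a point mass, then
$$d\in K(u),\quad u\cdot d\ge0\quad\Longrightarrow\quad P\cdot d\ge0. \tag{3}$$
Indeed, an arbitrarily small additional shift of probability to her favorite makes $d$ wanted.

Let $H'$ contain one hospital for each closing time. By (A2), some $u$ in the support ranks the hospitals by closing time, with each member of $H'$ first in its class. Then $\pi(u)$ has support $H'$. Applying (3) to vectors supported on $H'$ shows that $P=\lambda u+\text{const}$ on $H'$, with $\lambda\ge0$. So on $H'$ the vector $P$ is either constant or strictly decreasing in the closing time.

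Two such sets that differ in one hospital share at least two, so the same alternative holds for both. It therefore holds for all of them. As $P$ is not constant, $P_h>P_{h'}$ whenever $t_h<t_{h'}$.

Now let $y$ meet the capacities and do no harm. For $u$ in the support put $d(u)=y(u)-\pi(u)\in K(u)$. If $\pi(u)$ is a point mass, it is on her favorite, and $d(u)=0$. Otherwise $P\cdot d(u)\ge0$ by (3). If moreover $u\cdot d(u)>0$, then her favorite $h$ has $t_h<1$. Take $h'$ with $t_{h'}=1$. For small $\tau>0$ the vector $d(u)+\tau(e_{h'}-e_h)$ is wanted, so $P\cdot d(u)>0$. Since $\int P\cdot d\,d\mu=0$, almost no type gains. This contradicts $G^{\rm LP}>0$.

Thus finitely many wanted vectors $a_j$ positively span $V$. Let $u^j$ be a type that wants $a_j$, and let $p_{\min}$ be the least positive value of $p$. Scale $a_j$ so that $\pi(u^j)+a_j$ is a lottery and $\|a_j\|_1<\gamma p_{\min}$. Let $f_j$ be the swap of $p$ for this lottery.

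A type $u\in U_\gamma$ with $\pi(u)\ne\pi(u^j)$ has $u\cdot(\pi(u)-\pi(u^j))\ge\gamma p_{\min}$, so she declines. Every type in $U_\gamma$ who accepts therefore trades exactly $a_j$. All types near $u^j$ accept, and they have positive measure. ∎

The second stage removes an imbalance in successive levels. A *ladder* on $D$ is a chain of subspaces $V=V_0\supset\dots\supset V_L=\{0\}$, with finitely many offers at each level $k=1,\dots,L$, such that:

1. Each offer $f$ of level $k$ has a vector $a_f\in V_{k-1}\setminus V_k$. For every $u\in D$, either $f(u)\in V_k$, or $f(u)\in a_f+V_k$. In the latter case we say that $u$ *responds*.
2. The vectors $a_f$ of level $k$ positively span $V_{k-1}/V_k$.
3. For every offer, the responding types have positive $\mu$-measure.

Under (A3), list the hospitals by closing time as $h_1,\dots,h_m$. Write $b=h_{m-1}$, $c=h_m$ and $T_k=\{h_k,\dots,h_m\}$. The support of $p$ is then $\{T_1,\dots,T_{m-1}\}$.

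**Lemma 7.** *Under the hypotheses of Theorem 4(2) there is a ladder on $D$. Its tickets use only sets in the support of $p$ and, when $D=U$, the sets $\{b\}$ and $\{c\}$.*

*Proof.* For $D=U_\gamma$, the offers of Lemma 6 form a ladder with one level.

For $D=U$, let $V_k$ consist of the vectors in $V$ supported on $T_{k+1}$, and put $\xi=\gamma/4$. Level $k\le m-2$ has two offers.

- The swap of $\langle T_{k+1}\rangle$ for $\langle T_k\rangle$, with $a_f=e_{h_k}-e_c$.
- The swap of $\xi\langle T_k\rangle+\frac{1-\xi}2\big(\langle\{b\}\rangle+\langle\{c\}\rangle\big)$ for $\xi\langle T_{k+1}\rangle+(1-\xi)\langle\{b,c\}\rangle$, with $a_f=-\xi(e_{h_k}-e_c)$.

In the second offer the intern gives up some access to $h_k$, and is paid with the right to choose between $b$ and $c$. Every type in $U_\gamma$ accepts it, since $(1-\xi)\gamma/2>\xi$. For either offer, a type responds exactly when she accepts and $h_k$ is her favorite in $T_k$. Otherwise her trade lies in $V_k$.

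Level $m-1$ has the swaps of $\langle\{c\}\rangle$ and of $\langle\{b\}\rangle$ for $\langle\{b,c\}\rangle$, with vectors $\pm(e_b-e_c)$. Condition 3 follows from (A2). ∎

The sets $\{b\}$ and $\{c\}$ have probability zero in the limit. The tie ensures that they are not too rare in the finite market. The next lemma is proved in Appendix A.

**Lemma 8.** *Assume (A2) and (A3). There is a constant $C$ such that, for all small $\eta>0$ and all $n$ large enough given $\eta$, the following holds. If the ranking frequencies are within $5\eta$ of $\nu$ and $q/n$ is within $\eta$ of $\kappa$, then $p_i(\{b\})$ and $p_i(\{c\})$ are at least $e^{-C\eta^2n}$ for every $i$.*

### 4.4 Proof of Theorem 4

Clearly $0\le G^{\rm EF}\le G^{\rm LP}$. If $G^{\rm LP}=0$, then RSD proves part 3. So assume $G^{\rm LP}>0$, and put $\theta=\varepsilon/10$.

By Lemma 6, the vectors $\int f_j\,d\mu$ positively span $V$. Hence there are $\lambda_j>0$ with $\sum_j\lambda_j=\theta$ and $\sum_j\lambda_j\int f_j\,d\mu=0$. The allocation $\pi+\sum_j\lambda_jf_j$ is fair and has positive gain. This proves part 1.

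**Reduction to $m$ offers.** Renumber so that $a_1,\dots,a_{m-1}$ is a basis of $V$. For $1\le j\le m-1$ put $d_j=f_j$ and $\alpha_j=\lambda_j$. Define
$$\alpha_0=1-2\theta+\sum_{j\ge m}\lambda_j,\qquad \alpha_0d_0=(1-2\theta)(y-\pi)+\sum_{j\ge m}\lambda_jf_j .$$
Then $d_0,\dots,d_{m-1}$ are offers with ticket $p$. Their means $\bar d_j=\int d_j\,d\mu$ satisfy $\sum_j\alpha_j\bar d_j=0$, and up to scale this is their only linear relation. Also $\sum_j\alpha_j=1-\theta$.

For $v=(v_0,\dots,v_{m-1})\in V^m$, let $\Delta_j(v)$ be $(-1)^j$ times the determinant of the $m-1$ vectors other than $v_j$. Cramer's rule gives
$$\sum_j\Delta_j(v)\,v_j=0. \tag{4}$$
The coefficient of $v_j$ does not depend on $v_j$, which is what Lemma 5 requires. Normalize the determinant on $V$ so that $\Delta_0(\bar d)=\alpha_0$. Then $\Delta_j(\bar d)=\alpha_j$ for every $j$.

**Constants.** We choose the following, in order.

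- Let $\beta=\min(\alpha_0,\dots,\alpha_{m-1},\theta/(2m))$.
- Choose $r\in(0,1)$ so that $|\Delta_j(v)-\alpha_j|\le\beta/2$ for all $j$ whenever $v$ is within $3r$ of $\bar d$.
- Fix a ladder from Lemma 7, and let $\omega>0$ be the least probability of responding to one of its offers. Choose $n_1$ so that $(1-\omega/2)^{n_1}$ times the number of its offers is at most $\theta/2$.
- Choose $\eta\le\min(r/6,\omega/4)$ small enough that, for large $n$,
$$p_i\ge(1-\theta/2)\,p \tag{5}$$
whenever the ranking frequencies are within $5\eta$ of $\nu$ and $q/n$ is within $\eta$ of $\kappa$. This is possible by Lemma 1. If $D=U$, require also that Lemma 8 applies and that $C\eta<r^2/2$.

For each offer of the ladder, set aside an ordered group of $n_1$ interns. The groups are disjoint and form the *reserve*. Let $M$ be the set of remaining interns, and let $s=\lceil\eta n\rceil$.

**First stage.** Fix $S\subseteq M$ with $|S|=s$. For $i\in S$, let $\rho^S_{ij}$ be the average of
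$$\Delta_j\big(d_0(u_{i_0}),\dots,d_{m-1}(u_{i_{m-1}})\big)$$
over all tuples of distinct members of $S$ with $i_j=i$. It does not depend on $u_i$. Averaging (4) over all tuples of distinct members of $S$ gives
$$\sum_{i\in S}\sum_j\rho^S_{ij}\,d_j(u_i)=0. \tag{6}$$

These coefficients may be negative or too large. Let $\hat\rho^S_{ij}$ be the point of $[\alpha_j-\beta,\alpha_j+\beta]$ nearest to $\rho^S_{ij}$.

Say that $S$ *passes* if, among the interns of $M\setminus S$, the ranking frequencies are within $3\eta$ of $\nu$ and the average of each $d_j$ is within $r$ of $\bar d_j$. Intern $i\in M$ gets the offer $d_j$ at the provisional weight
$$\rho_{ij}=\mathbb E\big[\mathbf 1\{S\text{ passes}\}\,\hat\rho^S_{ij}\ \big|\ i\in S\big],$$
where $S$ is a uniformly random $s$-subset of $M$. These weights are nonnegative, do not depend on $u_i$, and satisfy $\sum_j\rho_{ij}\le1-\theta/2$.

Let $B_1=\sum_{i\in M}\sum_j\rho_{ij}d_j(u_i)$ be the imbalance. We claim that for large $n$, at *every* profile,
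$$\|B_1\|_\infty\le2m^2n\,e^{-r^2\eta n/2}. \tag{7}$$
To see this, write
$$B_1=\frac{|M|}s\,\mathbb E\Big[\mathbf 1\{S\text{ passes}\}\sum_{i\in S}\sum_j\hat\rho^S_{ij}d_j(u_i)\Big].$$
Call $S$ *representative* if the average of each $d_j$ over $S$ is within $r$ of its average over $M$. The averages over $M$ and over $M\setminus S$ differ by at most $2s/|M|\le r$. So if $S$ passes and is representative, its averages are within $3r$ of $\bar d$.

By multilinearity, $\rho^S_{ij}$ equals $\Delta_j$ of these averages, up to an error $O(1/s)$. Hence $\hat\rho^S_{ij}=\rho^S_{ij}$ for all $i$ and $j$, and by (6) such a set contributes nothing.

For any other set, the inner sum has norm at most $s$. By Hoeffding's inequality [14], the mean of $s$ values drawn without replacement from a population in $[-1,1]$ misses the population mean by more than $r$ with probability at most $2e^{-r^2s/2}$. A union bound over the $m^2$ coordinates gives (7).

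**Second stage.** A level of the ladder is *ready* if each of its groups contains an intern who responds to that group's offer. We process the levels $k=1,\dots,L$ in order, maintaining $B_k\in V_{k-1}$.

1. Choose $z_f\ge0$ for the offers of level $k$ so that $B_k+\sum_fz_fa_f\in V_k$. To do so, fix a basis of $V_{k-1}/V_k$ and nonnegative representations of its vectors and their negatives. This gives $z_f=O(\|B_k\|_\infty)$.
2. A member of the group of $f$ gets $f$ at provisional weight $z_f$ if no earlier member of her group responds and every *other* group of level $k$ contains a responder. Otherwise her provisional weight is 0.
3. Let $N_k$ be the total net trade of level $k$ at these weights, and put
$$B_{k+1}=\mathbf 1\{\text{level }k\text{ is ready}\}\,B_k+N_k. \tag{8}$$

If level $k$ is ready, then in each group the first responder gets weight $z_f$ and later responders get 0. So $N_k\in\sum_fz_fa_f+V_k$. If it is not ready, no responder gets positive weight, so $N_k\in V_k$. In both cases $B_{k+1}\in V_k$.

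The final weights are as follows. Interns in $M$ keep their provisional weights if all levels are ready. Interns of level $k$ keep theirs if all levels after $k$ are ready. All other weights become 0. Each intern receives the lottery of Lemma 5.

**Capacities.** Unrolling (8) shows that the total net trade at the final weights is $B_{L+1}\in V_L=\{0\}$. So every hospital is filled exactly.

**Truthfulness and no harm.** The weights of an intern in $M$ depend only on the rest of $M$ and on the reserve. The weight of an intern of level $k$ depends on $B_k$, which is determined by $M$ and the earlier levels. It also depends on her predecessors in her group, on the other groups of her level, and on the later levels. Thus no weight depends on its owner's report.

It remains to check affordability. If no set $S$ passes, all weights are zero. If some set passes, the ranking frequencies of the whole profile are within $5\eta$ of $\nu$, and (5) holds. This covers the interns in $M$.

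By (7) and (8), the reserve weights are $O(ne^{-r^2\eta n/2})$. For sets in the support of $p$, they are covered by (5) when $n$ is large. For $\{b\}$ and $\{c\}$ they are covered by Lemma 8, because $C\eta^2<r^2\eta/2$. Lemma 5 now shows that the mechanism is truthful and does no harm.

Finally, average the mechanism over all relabelings of the interns. This preserves these properties and makes it anonymous.

**Closeness to $y$.** Call a profile *typical* if:

- its ranking frequencies are within $1.5\eta$ of $\nu$;
- its average of each $d_j$ is within $3\eta$ of $\bar d_j$;
- for each offer of the ladder, at least $\omega n/2$ interns respond.

A profile drawn from a distribution within $\eta$ of $\mu$ is typical with probability tending to 1, uniformly over such distributions.

Fix a typical profile. For large $n$, the reserve and $S$ together contain at most $1.2\eta n$ interns. So every $S$ passes under every relabeling, and $|\rho_{ij}-\alpha_j|\le\beta$. With probability at least $1-\theta$ over the relabeling, a given intern is in $M$ and all levels are ready. In that event, use
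$$\sum_j\alpha_jd_j=(1-2\theta)(y-\pi)+\sum_j\lambda_jf_j .$$
The $\ell_1$ distance of her lottery from $y(u_i)$ is then at most $\|p_i-p\|_1+2m\beta+4\theta+2\theta\le8\theta$. Otherwise it is at most 2. After averaging it is at most $10\theta=\varepsilon$, which proves part 2.

For part 3, take fair allocations with gains tending to $G^{\rm EF}$, and let $\varepsilon\to0$ slowly enough as $n\to\infty$. Part 2 and Lemma 1 give the lower bound on the gain, and Theorem 3 gives the upper bound. ∎

## 5 Extensions

### 5.1 One unpopular hospital or two

The example of Section 1.1 is an instance of a general contrast. Start from a market that satisfies (A1) and (A2), has distinct closing times, and has $G^{\rm EF}>0$. Fix $\sigma\in(0,1)$ and put $\delta=\sigma/20$. Replace every utility $u_h$ by $1-\delta+\delta u_h$, and multiply the shares by $1-\sigma$. Complete the market in one of two ways.

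- **Market I:** add one hospital of share $\sigma$, which everyone values at 0.
- **Market II:** add two hospitals of share $\sigma/2$. By an independent fair coin, each intern values one at 0 and the other at a fixed $\tau\in(0,1/2)$, however small.

**Corollary 9.** *Consider truthful mechanisms on $U$ that do no harm. In Market I their total gain is at most $e^{-\sigma n/2}$ for large $n$. In Market II their expected gain per intern can tend to a limit of at least $(1-\sigma)\delta\,G^{\rm EF}$.*

*Proof.* In Market I, for large $n$ the new hospital has at least $\sigma n/2$ seats and everyone dreads it. Theorem 2 applies.

Market II satisfies (A1)–(A3). Let $y$ be fair in the original market. Use $y$ with probability $1-\sigma$, and otherwise give the intern her preferred new hospital. This allocation is fair, and its gain is $(1-\sigma)\delta$ times that of $y$. Theorem 4 applies. ∎

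The contrast depends on meeting the capacities exactly. The first stage alone is truthful and does no harm on all of $U$, without (A3), and it misses the expected capacities only by the amount in (7).

### 5.2 The size of the gain

**Corollary 10.** *For every $m\ge4$ and $\varepsilon>0$ there are a market and truthful mechanisms on $U$ that do no harm with the following property. For large $n$, with probability at least $1-\varepsilon$, every intern's expected utility is at least $m-2-\varepsilon$ times her expected utility under RSD.*

*Proof.* Let $k=m-2$ and let $\zeta>0$ be small. For $j\le k$, hospital $h_j$ has share $\kappa_j=\zeta^{k+1-j}$. Hospitals $b$ and $c$ split the rest equally.

There are $k$ equally likely classes of interns. Class $j$ values $h_1,\dots,h_j$ at 1 and the other hospitals at 0. Perturb these values by at most $\tau$, so that everyone ranks $h_1,\dots,h_k$ in this order, followed by $b$ and $c$ in the order given by a fair coin. Then (A1)–(A3) hold. The limiting RSD utility of class $j$ is at most $\kappa_j/(1-\zeta)+O(\tau)$.

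Give class $j$ hospital $h_j$ with probability $k\kappa_j$, and otherwise her favorite among $b$ and $c$. This meets the capacities and is worth $k\kappa_j+O(\tau)$ to her. The lottery of any other class is worth at most $k\zeta\kappa_j+O(\tau)$ to her. So the allocation is fair for small $\tau$, and its ratio to the RSD utility is at least $k(1-\zeta)-o(1)$ as $\tau\to0$. Apply Theorem 4(2) with a small enough error, together with Lemma 1. ∎

In the limit, no allocation that meets the capacities gives everyone a factor above $m$. Indeed, $u\cdot\pi(u)\ge t_hu_h$ for every $h$, so the factor of type $u$ is at most $\sum_hy_h(u)/t_h$. The mean of this bound is $\sum_h\kappa_h/t_h\le m$.

### 5.3 Unknown distribution of types

**Corollary 11.** *Let $D\subset U$ be finite. There is a single family of truthful mechanisms on $D$ that do no harm, one for each $n$ and $q$, with the following property. For every market on $D$ that satisfies (A2), if $q/n\to\kappa$ then the expected average gain tends to $G^{\rm EF}$.*

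*Proof.* Fix a set $Z$ of $\lceil\sqrt n\rceil$ interns. The proof of Theorem 4 still works if they are excluded from $M$, from the groups and from the relabeling. They then receive their RSD lotteries.

Fix a rational $g\ge0$ and a market that satisfies (A2) and has $G^{\rm EF}>g$. A profile whose empirical type distribution is within $\eta$ of $\mu$ is typical. So the proof gives a *design* centered at this market, with a radius $\eta$ and a threshold $n_0$. For $n\ge n_0$, its average gain is at least $g$ whenever the empirical distribution and $q/n$ are within $\eta$ of the center.

For each $g$, countably many of the open balls of radius $\eta/3$ cover all such markets. List the corresponding designs, for all rational $g$, in one sequence.

With $n$ interns, consider those of the first $n$ designs that have $n_0\le n$ and $\eta\ge n^{-1/8}$. Keep the ones whose center is within $2\eta/3$ of the empirical distribution of $Z$ and of $q/n$. Run one with the largest $g$, or RSD if there is none. Members of $Z$ are unaffected by this choice, and nobody else affects it. So the mechanism is truthful and does no harm.

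With probability tending to 1, the empirical distributions of $Z$ and of all interns are within $n^{-1/8}/6$ of $\mu$. Then the guarantee of the chosen design applies. Moreover, for any fixed rational $0\le g<G^{\rm EF}$ and large $n$, a design with guarantee $g$ is among those kept. Theorem 3 gives the matching upper bound. ∎

## 6 Conclusion

In the utility model of the Israeli match, and under (A2), the large-market price of truthfulness on top of Do No Harm is exactly the price of envy-freeness. It never takes away the whole gain. When interns may report arbitrary strict utilities, the continuum program no longer determines what is possible. Whether a truthful mechanism can trade the popular hospitals may then depend on which hospital RSD leaves for last.

### 6.1 Open questions

1. What is the optimal gain on $U$ in markets covered by neither Theorem 2 nor Theorem 4?
2. Is there a simple truthful mechanism that does no harm and obtains much of $G^{\rm EF}$ with a few hundred interns?
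3. Does Theorem 4 extend to markets with couples?

## Appendix A. RSD in large markets

Give the interns independent arrival times in $[0,1]$, and let them choose in order of arrival. Uniform times give RSD. We also allow other densities, depending on the ranking, and hospitals of infinite capacity. A hospital's closing time is the time at which its last seat is taken, or 1 if this never happens.

**Claim.** *Suppose $q_h/n\to\kappa_h\in(0,\infty]$ for all $h$, with enough seats for everyone. Suppose that for each ranking $\sigma$, the number of arrivals by time $t$, divided by $n$, converges uniformly to $\int_0^ta_\sigma$. Assume that each rate $a_\sigma$ is bounded and is either everywhere positive or identically zero, and that $\sum_\sigma a_\sigma=1$. Then the closing times and the normalized loads converge to those of the eating process with rates $a_\sigma$.*

*Proof.* Let $t^*$ be a subsequential limit of the closing times. An intern takes $h$ exactly when she arrives after all the hospitals she prefers have closed, and no later than the closing of $h$. So the normalized load of $h$ converges to its consumption when hospitals close at the times $t^*$. This consumption is at most $\kappa_h$, with equality if $t^*_h<1$.

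Once a ranking starts to consume $h$, it continues at a positive rate until $t_h^*$. So the consumption cannot reach $\kappa_h$ before $t_h^*$. Hence $t^*_h$ is the first time at which it reaches $\kappa_h$, or 1 if there is none. By induction on the successive closings, $t^*$ is the vector of closing times of the eating process. ∎

For independent arrivals, the required uniform convergence holds in probability by the Glivenko–Cantelli theorem. So the conclusion holds in probability.

*Proof of Lemma 1.* Take any sequence with $n\to\infty$, ranking frequencies tending to $\nu$, and $q/n\to\kappa$. By the Claim, the closing times converge in probability to $(t_h)$. Each intern's own arrival time is uniform, so $p_i\to p$, uniformly in $i$. There are finitely many sets, and the lemma follows. ∎

*Proof of Lemma 8.* We treat $\{b\}$, the other case being symmetric. Consider an auxiliary market in which $b$ and $c$ have infinite capacity.

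Let $\nu'$ be within $5\eta$ of $\nu$, and $\kappa'$ within $\eta$ of $\kappa$. For small $\eta$, the auxiliary eating process closes $h_1,\dots,h_{m-2}$ in this order. With $t_0'=0$, its closing times solve
$$\sum_{j\le k}(t'_j-t'_{j-1})\,\nu'(h_k\text{ is the favorite in }T_j)=\kappa'_{h_k},\qquad k=1,\dots,m-2.$$
This system is triangular, and its diagonal is bounded away from zero by (A2). So the closing times and the total consumption of $c$ are Lipschitz in $(\nu',\kappa')$. At $(\nu,\kappa)$ that consumption is $\kappa_c$, by (A3). Hence it is at least $\kappa'_c-C_1\eta$ for a constant $C_1$. Fix $\ell>0$, independent of $\eta$, with $\ell<t'_1$ and $t'_{m-2}<1-\ell$.

By (A2), the rankings $\sigma_b=(h_1,\dots,h_{m-2},b,c)$ and $\sigma_c=(h_1,\dots,h_{m-2},c,b)$ have frequencies bounded away from zero. Put $\phi=(C_1+1)\eta/\ell$. On $[0,\ell]$, raise the arrival rate of $\sigma_b$ by $\phi$ and lower that of $\sigma_c$ by $\phi$. On $[1-\ell,1]$, do the opposite.

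During the first interval both rankings consume $h_1$, so the closing times do not change. During the second, the consumption of $c$ grows by $\phi\ell$. It is now at least $\kappa'_c+\eta$.

Now run the finite auxiliary market on the $n-1$ interns other than $i$. Let $E$ be the event that $h_1,\dots,h_{m-2}$ all fill and at least $q_c$ interns choose $c$. Let $\mathbb P$ be the law of uniform arrivals, and $\mathbb Q$ the law with the modified densities. By the Claim, $\mathbb Q(E)\to1$. This is uniform over the profiles and capacities in question, since every sequence of them has a subsequence along which $(\nu',\kappa')$ converges.

Each modified density is $1+O(\eta)$ and integrates to 1, so its square integrates to at most $e^{C_2\eta^2}$ for a constant $C_2$. By the Cauchy–Schwarz inequality,
$$\mathbb Q(E)^2\le\mathbb P(E)\;\mathbb E_{\mathbb P}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\Big]\le\mathbb P(E)\,e^{C_2\eta^2n}.$$

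Run the real market with the same order. By induction, its open set is always contained in the auxiliary one, because as long as a hospital is open in the real market, everyone who picks it in the auxiliary market also picks it in the real one. For the same reason, on $E$ these $n-1$ interns fill every real hospital except $b$.

Intern $i$ is last with probability $1/n$, independently of the order of the others. So for large $n$,
$$p_i(\{b\})\ge\frac1{2n}\,e^{-C_2\eta^2n}\ge e^{-(C_2+1)\eta^2n}.\qquad\blacksquare$$
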